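\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bm 1}}
\newcommand{\col}{\mathrm{col}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}

\title{Proving Optimal Output Consensus for Discrete-time Linear Multi-agent Systems with Two Convexity Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper gives a short proof of the optimal output consensus theorem of Tang, Zhu, and Lv for disturbed discrete-time linear agents with scalar outputs. We keep their controller and their assumptions: strongly convex costs with Lipschitz gradients, a strongly connected weight-balanced digraph, solvable regulator equations, and observability. In suitable coordinates, both updates of the optimal signal generator can be estimated as convex combinations, and a weighted sum of the two estimates is a contraction inequality. The argument covers all parameters allowed by the original theorem, as well as much larger step sizes. The outputs converge exponentially to the optimum. An agent's state is bounded exactly when its steady-state response to the disturbance is bounded, and an example shows that this qualification of the original statement is unavoidable.

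\section{Introduction}

In optimal consensus, the members of a network must agree on the minimizer of a sum of costs, although each member knows one cost and communicates only with its neighbors. A basic tool for this task is the primal-dual rule of Wang and Elia \cite{wang}, which works from any initial state. Its discrete-time form on undirected graphs was analyzed, for instance, in \cite{lei,bin}.

On a digraph the Laplacian is not symmetric, and the rule may diverge. Gharesifard and Cort\'es \cite{gc} showed this in continuous time and restored convergence on weight-balanced digraphs by raising the proportional gain. Tang and Wang \cite{tw} used dynamics of this type to generate references for nonlinear agents. Recently, Li, Antsaklis, and Lin \cite{li} gave a dissipativity analysis that admits nonconvex local costs and unbalanced digraphs, again in continuous time.

The discrete-time problem for general linear agents with disturbances was treated by Tang, Zhu, and Lv \cite{tzl}. Their controller consists of a primal-dual signal generator, an observer, and a tracking law. Almost all the difficulty in their Theorem~1 lies in the convergence of the generator. Their proof splits the state into average and disagreement parts, changes variables a second time, expands a Lyapunov difference, and absorbs the cross terms and second-order terms by repeated use of Young's inequality. We know of no other proof of this theorem.

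Our aim is to replace that computation by a shorter argument, and we make two contributions. First, we show that a single change of variables reduces the convergence of the generator to two estimates, both obtained from the convexity of the square. The primal state is not decomposed, and no cross term between the two variables appears. Second, the argument gives a weaker parameter condition, which does not involve the strong convexity constant and allows steps of order $\beta^{-1}$ instead of $\beta^{-4}$ in the proportional gain $\beta$. No lemma of \cite{tzl} and no convergence theorem from distributed optimization is used. The boundedness assertion in \cite{tzl} can fail for growing disturbances, and we prove it in every case in which it is true.

Section~\ref{sec:pre} collects the elementary tools, and Section~\ref{sec:form} recalls the problem. Section~\ref{sec:main} presents the theorem, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. The two estimates are proved in the Appendix.

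\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\one\in\R^N$ for the all-one vector, and $\col$ for stacking vectors. A matrix is Schur if its eigenvalues lie in the open unit disk. The powers of such a matrix decay exponentially.

\subsection{Graph theory}

Let $\mathcal G$ be a digraph on $N\geq2$ nodes with weights $a_{ij}\geq0$ and $a_{ii}=0$, where $a_{ij}>0$ means that node $i$ hears node $j$. Its Laplacian is given by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$, so $L\one=0$. The digraph is weight-balanced if $\one^\top L=0$, and then $y^\top Ly=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$. If it is also strongly connected, the eigenvalues of $(L+L^\top)/2$ are therefore $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$, and
\begin{align}\label{eq:gap}
y^\top Ly\geq\lambda_2|y|^2\qquad\text{for all } y\in\one^\perp.
\end{align}

We need the familiar fact that averaging does not increase the norm, in the following form.

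\begin{lem}\label{lem:graph}
If $\mathcal G$ is strongly connected and weight-balanced, then for all $y\in\R^N$ and $s\geq0$,
\begin{align}
|Ly|^2&\leq2\lambda_N\,y^\top Ly,\label{eq:coco}\\
|y-sLy|^2&\leq|y|^2-2s(1-s\lambda_N)\,y^\top Ly.\label{eq:step}
\end{align}
\end{lem}
\pb The diagonal entries of $L$ are those of $(L+L^\top)/2$, hence at most $\lambda_N$. So $W=I-L/\lambda_N$ is nonnegative with unit row and column sums, and convexity gives $|Wy|^2\leq\sum_{i,j}W_{ij}y_j^2=|y|^2$. Expanding this inequality gives \eqref{eq:coco}. Expanding $|y-sLy|^2$ and using \eqref{eq:coco} gives \eqref{eq:step}. \pe

\subsection{Convex analysis}

For a differentiable function $f\colon\R\to\R$ and constants $0<\underline l\leq\bar l$, being $\underline l$-strongly convex with an $\bar l$-Lipschitz gradient means that
\begin{align}\label{eq:slope}
\underline l\leq\frac{\nabla f(r)-\nabla f(s)}{r-s}\leq\bar l\qquad\text{for all } r\neq s.
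\end{align}

\section{Problem Formulation}\label{sec:form}

The setting is that of \cite{tzl}. For $i=1,\dots,N$ and $t=0,1,\dots$, agent $i$ and its disturbance state obey
\begin{align}\label{sys:agent}
\begin{split}
x_i(t+1)&=Ax_i(t)+Bu_i(t)+Ew_i(t),\qquad y_i(t)=Cx_i(t)\in\R,\\
w_i(t+1)&=Sw_i(t).
\end{split}
\end{align}
The triple $(C,A,B)$ is minimal, and all eigenvalues of $S$ have modulus at least one. Agent $i$ holds a private cost $f_i\colon\R\to\R$.

\begin{ass}\label{ass:cost}
Every $f_i$ is $\underline l$-strongly convex and has an $\bar l$-Lipschitz gradient.
\end{ass}

Thus $\sum_i f_i$ has a unique minimizer $y^*$, and $\sum_i\nabla f_i(y^*)=0$. The agents communicate over a digraph $\mathcal G$.

\begin{ass}\label{ass:graph}
The communication digraph is weight-balanced and strongly connected.
\end{ass}

The remaining two hypotheses come from output regulation \cite{huang}. One provides a steady state with output $y^*$, and the other allows the disturbance to be estimated.

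\begin{ass}\label{ass:re}
Some matrices $X_1,X_2,U_1,U_2$ solve
\begin{align*}
X_1=AX_1+BU_1,\quad CX_1=1,\qquad X_2S=AX_2+BU_2+E,\quad CX_2=0.
\end{align*}
\end{ass}

\begin{ass}\label{ass:obs}
The matrix $\begin{bmatrix}A&E\\0&S\end{bmatrix}$ is observable through $\begin{bmatrix}C&0\end{bmatrix}$.
\end{ass}

{\em The optimal output consensus problem asks for a feedback, based on local and neighboring data, under which the agents' trajectories stay bounded and $y_i(t)\to y^*$ for every $i$.}

\begin{rem}\label{rem:bounded}
These hypotheses allow $w_i$ to grow, and then the two requirements may be incompatible for every controller (see Section~\ref{sec:ex}). Theorem~\ref{thm:main} therefore establishes $y_i(t)\to y^*$ for all disturbances in \eqref{sys:agent} and gives a necessary and sufficient condition for boundedness.
\end{rem}

\section{Main Results}\label{sec:main}

The controller of \cite{tzl} first generates an estimate of $y^*$ and then makes each agent track it. We treat the two stages in this order.

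\subsection{Optimal signal generation}

Agent $i$ stores two scalars $z_i$ and $\Lambda_i$. Let $Z$ and $\Lambda$ be the stacked vectors, and let $\nabla\tilde f(Z)=\col(\nabla f_1(z_1),\dots,\nabla f_N(z_N))$. The generator is
\begin{align}\label{osg}
\begin{split}
Z(t+1)&=Z(t)-\gamma\big[\alpha\nabla\tilde f(Z(t))+\beta LZ(t)+L\Lambda(t)\big],\\
\Lambda(t+1)&=\Lambda(t)+\gamma\alpha\beta LZ(t).
\end{split}
\end{align}
In \cite{tzl}, its parameters are required to satisfy
\begin{align}\label{eq:old}
\alpha\geq\max\Big\{1,\frac1{\underline l},\frac{2\bar l^2}{\underline l\lambda_2}\Big\},\quad
\beta\geq\max\Big\{1,\frac{4\alpha^2\lambda_N^2}{\lambda_2^2}\Big\},\quad
0<\gamma<\frac1{\beta^4(\lambda_N^2+\bar l^2)}.
\end{align}
We need only
\begin{align}\label{eq:new}
\alpha>0,\qquad
\beta\geq2\alpha+2\alpha\max\Big\{1,\frac{\bar l\lambda_N}{\lambda_2^2}\Big\},\qquad
0<\gamma\leq\frac1{8\beta\lambda_N}.
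\end{align}
Condition \eqref{eq:old} implies \eqref{eq:new}. Indeed, it gives $\alpha\geq\max\{1,\bar l/\lambda_2\}$, so
\[
\beta\geq4\alpha\cdot\frac{\alpha\lambda_N}{\lambda_2}\geq4\alpha\max\Big\{1,\frac{\bar l\lambda_N}{\lambda_2^2}\Big\}.
\]
It also gives $\beta\geq1$ and $\beta\bar l\geq4\alpha\underline l\geq4$, so $\beta^4(\lambda_N^2+\bar l^2)\geq2\beta^2\bar l\lambda_N\geq8\beta\lambda_N$.

The next lemma is the core of the argument and is proved in the Appendix.

\begin{lem}\label{lem:osg}
Let Assumptions \ref{ass:cost}--\ref{ass:graph} and condition \eqref{eq:new} hold. Then every solution of \eqref{osg} converges exponentially to a point of the form $(y^*\one,\Lambda^*)$.
\end{lem}

\begin{rem}\label{rem:credit}
The proof uses the roots $a\leq b$ of $s^2-\beta s+\alpha\beta$ and the variable $Z+\Lambda/b$. The idea of mixing the primal and dual states, with a coefficient that solves a quadratic equation, appears in \cite[Lemma~5.3]{gc}. The strict discriminant condition $\beta>4\alpha$ appears, in different notation, in \cite[Theorem~2]{li}. Both papers choose their coefficients to symmetrize the cross terms of a Lyapunov derivative. Our choice instead makes the Laplacian part of \eqref{osg} triangular, after which the gradient term acts as an averaging step. It also works at the double root $\beta=4\alpha$, which \eqref{eq:old} permits.
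\end{rem}

\begin{rem}
The roots have a simple meaning. With $Y=\nabla\tilde f(Z)+L(\Lambda+aZ)/\alpha$, solutions of \eqref{osg} satisfy
\begin{align*}
Z(t+1)&=(I-\gamma bL)Z(t)-\gamma\alpha Y(t),\\
Y(t+1)&=(I-\gamma aL)Y(t)+\nabla\tilde f(Z(t+1))-\nabla\tilde f(Z(t)).
\end{align*}
This is gradient tracking with two mixing matrices. Such links between primal-dual methods and gradient tracking are known \cite{nos,xu,bin}. Our proof does not use this form.
\end{rem}

\subsection{Solvability of optimal consensus problem}

By minimality, Assumption~\ref{ass:obs}, and pole placement, there are gains $K,L_1,L_2$ for which
\begin{align}\label{eq:gains}
A+BK\quad\text{and}\quad\tilde A_c=\begin{bmatrix}A+L_1C&E\\L_2C&S\end{bmatrix}\quad\text{are Schur.}
\end{align}
Put $K_1=U_1-KX_1$ and $K_2=U_2-KX_2$. The controller of \cite{tzl} is the generator \eqref{osg} together with
\begin{align}\label{ctr}
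\begin{split}
u_i(t)&=K\tilde x_i(t)+K_1z_i(t)+K_2\tilde w_i(t),\\
\tilde x_i(t+1)&=A\tilde x_i(t)+Bu_i(t)+E\tilde w_i(t)+L_1(C\tilde x_i(t)-y_i(t)),\\
\tilde w_i(t+1)&=S\tilde w_i(t)+L_2(C\tilde x_i(t)-y_i(t)).
\end{split}
\end{align}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:cost}--\ref{ass:obs} hold. Take any gains satisfying \eqref{eq:gains} and any parameters satisfying \eqref{eq:old} or, more generally, \eqref{eq:new}. Then, from every initial state of the closed loop \eqref{sys:agent}, \eqref{osg}, \eqref{ctr} and for every $i$,
\[
y_i(t)-y^*\to0\quad\text{and}\quad x_i(t)-X_1y^*-X_2w_i(t)\to0\quad\text{exponentially.}
\]
Hence $x_i$ is bounded if and only if $X_2w_i$ is bounded. In particular, if the $w_i$ are bounded, then so are all closed-loop signals, and the optimal output consensus problem is solved.
\end{thm}

\pb Let $\bar x_i=x_i-X_1y^*-X_2w_i$ and $\eta_i=\col(\tilde x_i-x_i,\tilde w_i-w_i)$. Subtracting \eqref{sys:agent} from the observer gives $\eta_i(t+1)=\tilde A_c\eta_i(t)$. Assumption~\ref{ass:re} gives $\bar x_i(t+1)=A\bar x_i(t)+B(u_i(t)-U_1y^*-U_2w_i(t))$. After substituting $u_i$, the vector $\zeta_i=\col(\bar x_i,\eta_i)$ satisfies $\zeta_i(t+1)=M\zeta_i(t)+r_i(t)$ with
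\[
M=\begin{bmatrix}A+BK&B\,[\,K\;\;K_2\,]\\0&\tilde A_c\end{bmatrix},\qquad
r_i(t)=\begin{bmatrix}BK_1\\0\end{bmatrix}(z_i(t)-y^*).
\]
The matrix $M$ is Schur by \eqref{eq:gains}, and $r_i$ decays exponentially by Lemma~\ref{lem:osg}. Choose $c>0$ and $\rho\in(0,1)$ such that $|M^t|\leq c\rho^t$ and $|r_i(t)|\leq c\rho^t$. Then
\[
|\zeta_i(t)|=\Big|M^t\zeta_i(0)+\sum_{j=0}^{t-1}M^{t-1-j}r_i(j)\Big|\leq c\rho^t|\zeta_i(0)|+c^2t\rho^{t-1},
\]
which tends to zero exponentially. Since $y_i-y^*=C\bar x_i$, both limits follow, and the second one gives the criterion for $x_i$ to be bounded. Finally, $Z$, $\Lambda$, and $\zeta_i$ converge, and every other signal is an affine function of these and the $w_i$. \pe

\begin{rem}
The argument also avoids two steps of \cite{tzl} that need repair. The estimates there treat $\lambda_N$ as a bound for the norm of $L$ on $\one^\perp$, whereas on the directed triangle with unit weights this norm is $\sqrt3$ and $\lambda_N=3/2$. They also use $|A+BK|<1$, which does not follow from $A+BK$ being Schur.
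\end{rem}

\section{Examples}\label{sec:ex}

We give two examples that can be checked by hand.

The first compares the parameter conditions. The simulation in \cite{tzl} uses a directed ring of four nodes, with $\lambda_2=1$, $\lambda_N=2$, $\underline l=1$, and $\bar l=3$. Condition \eqref{eq:old} then forces $\alpha\geq18$, $\beta\geq5184$, and $\gamma<1.1\times10^{-16}$. Condition \eqref{eq:new} reads $\beta\geq14\alpha$ and $\gamma\leq1/(16\beta)$. It covers the values $\alpha=1$, $\beta=15$, $\gamma=0.004$ that were actually used in that simulation.

The second justifies Remark~\ref{rem:bounded}. Take
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix},\quad E=\begin{bmatrix}1\\0\end{bmatrix},\quad S=2.
\]
This plant is minimal. Assumption~\ref{ass:re} holds with $X_1=\col(1,1)$, $U_1=1$, $X_2=\col(0,-1)$, and $U_2=-2$. Assumption~\ref{ass:obs} holds because the observability matrix has rows $(1,0,0)$, $(0,1,1)$, and $(0,0,2)$. For any input, the second component of $x_i(t)$ equals $y_i(t+1)-2^tw_i(0)$. So if $w_i(0)\neq0$, no controller can make $y_i$ converge while keeping $x_i$ bounded.

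\section{Conclusions}\label{sec:con}

Under the assumptions of \cite{tzl}, exponential optimal output consensus follows from two convexity estimates for the generator and one triangular linear error system. The same argument enlarges the admissible parameter range and determines when the agents' states are bounded. We have not tried to optimize the constants in \eqref{eq:new}.

\section{Appendix: Proof of Lemma \ref{lem:osg}}

We omit the argument $t$ and mark values at time $t+1$ by a superscript $+$.

Since $\beta\geq4\alpha$, there are real numbers $0<a\leq b$ with $a+b=\beta$ and $ab=\alpha\beta$. From $b\geq\beta/2$ we get $a\leq2\alpha$, hence $b\geq\beta-2\alpha$. Thus \eqref{eq:new} gives
\begin{align}\label{eq:ab}
b\geq\frac{2\alpha\bar l\lambda_N}{\lambda_2^2},\qquad
2\gamma\alpha\bar l\leq\gamma b\lambda_N\leq\frac18,\qquad
\gamma a\lambda_N\leq\frac18.
\end{align}

By \eqref{eq:gap}, the map $L\colon\one^\perp\to\one^\perp$ is bijective. As $\nabla\tilde f(y^*\one)\in\one^\perp$, some $\Lambda^*$ satisfies $L\Lambda^*=-\alpha\nabla\tilde f(y^*\one)$. The sum $\one^\top\Lambda$ is constant along \eqref{osg}, so after adding a multiple of $\one$ to $\Lambda^*$ we have $\Lambda-\Lambda^*\in\one^\perp$ at all times. Define
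\[
e=Z-y^*\one,\qquad v=\frac{\Lambda-\Lambda^*}{b}\in\one^\perp,\qquad q=e+v.
\]
By \eqref{eq:slope}, $\nabla\tilde f(Z)-\nabla\tilde f(y^*\one)=He$ for a time-dependent diagonal matrix $H$ with diagonal entries $h_i\in[\underline l,\bar l]$. System \eqref{osg} becomes $e^+=e-\gamma(\alpha He+\beta Le+bLv)$ and $v^+=v+\gamma aLe$. Adding these equations and using $\beta-a=b$, we obtain
\begin{align*}
q^+&=\tfrac12\big[q-2\gamma bLq\big]+\tfrac12\big[(I-2\gamma\alpha H)q+2\gamma\alpha Hv\big],\\
v^+&=(v-\gamma aLv)+\gamma aLq.
\end{align*}
We estimate each line by convexity, writing $D=(\lambda_N/\lambda_2^2)\,q^\top Lq\geq0$.

\medskip\noindent\emph{The estimate for $q$.} By \eqref{eq:step} and \eqref{eq:ab}, the squared norm of the first bracket is at most
\[
|q|^2-3\gamma b\,q^\top Lq\leq|q|^2-6\gamma\alpha\bar l\,D.
\]
The $i$th entry of the second bracket is a convex combination of $q_i$ and $v_i$, so the squared norm of that bracket is at most
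\[
\sum_i\big[(1-2\gamma\alpha h_i)q_i^2+2\gamma\alpha h_iv_i^2\big]\leq(1-2\gamma\alpha\underline l)|q|^2+2\gamma\alpha\bar l\,|v|^2.
\]
Since $q^+$ is the average of the two brackets,
\begin{align}\label{eq:q}
|q^+|^2\leq(1-\gamma\alpha\underline l)|q|^2+\gamma\alpha\bar l\,\big(|v|^2-3D\big).
\end{align}

\medskip\noindent\emph{The estimate for $v$.} Let $\delta=\frac78\gamma a\lambda_2\in(0,1)$. By \eqref{eq:step}, \eqref{eq:ab}, and \eqref{eq:gap}, we have $|v-\gamma aLv|^2\leq(1-2\delta)|v|^2\leq(1-\delta)^2|v|^2$. Hence
\[
|v^+|\leq(1-\delta)|v|+\delta\cdot\frac{8|Lq|}{7\lambda_2}.
\]
The right side is again a convex combination, and \eqref{eq:coco} bounds the square of the last fraction by $\frac{128}{49}D\leq\frac83D$. Therefore
\begin{align}\label{eq:v}
|v^+|^2\leq(1-\delta)|v|^2+\tfrac83\,\delta D.
\end{align}

\medskip
Now multiply \eqref{eq:v} by $\kappa=9\gamma\alpha\bar l/(8\delta)$ and add \eqref{eq:q}. The terms in $D$ cancel, leaving
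\[
|q^+|^2+\kappa|v^+|^2\leq(1-\gamma\alpha\underline l)\,|q|^2+\Big(1-\frac\delta9\Big)\kappa|v|^2.
\]
So each step multiplies $|q|^2+\kappa|v|^2$ by at most $1-\min\{\gamma\alpha\underline l,\delta/9\}<1$. Consequently $Z-y^*\one=q-v$ and $\Lambda-\Lambda^*=bv$ tend to zero exponentially. \pe

\end{document}
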